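# When Can Unmeasured Variables Be Detected? A Necessary and Sufficient Condition for Analytic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider acyclic causal models in which every variable, measured or latent, takes values in a compact interval and has a positive analytic conditional density. No parametric form is assumed. Call a test for latent variables *sound* if it eventually answers "no," with probability one, whenever there are no latent variables and the conditional densities are drawn from a natural prior, meaning one that is quantitatively stable under small polynomial shifts. We give a graphical condition that is necessary and sufficient for a sound test to detect the latent variables of a graph, in the large sample limit, from every faithful distribution. One test serves for all graphs meeting the condition. The same condition governs the polynomial constraints of discrete models with $N$ values per measured variable and $\kappa N$ per latent variable, when $\kappa$ and then $N$ are large. Deciding the condition is NP-hard.

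## 1. Introduction

### 1.1 Causal conclusions depend on what has been left unmeasured

An investigator who reads a causal graph off sample data needs some assurance that the dependencies in the sample were not produced by variables outside it. If they were, acting on an apparent cause may change nothing. Spirtes, Glymour and Scheines [Spirtes 89] regarded the detection of such variables as a central problem of scientific discovery, and they proposed a way to approach it. One looks for a constraint that a latent variable model always satisfies, but that has probability zero in the competing models without latent variables, under any "natural" distribution on their parameters. Their constraint was the vanishing tetrad difference. They hoped for a distribution-free theory, although their probability zero argument concerned linear models.

### 1.2 The limits of the known conditions

Three kinds of evidence for latent variables are now well understood.

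(i) The conditional independencies among the measured variables may fit no acyclic graph on those variables [Verma 90].

(ii) A function computed from the distribution may fail to depend on one of its arguments [Verma 90, Tian 02]. When the measured variables are discrete and the latent variables have unrestricted state spaces, constraints of these first two kinds account for the dimension of the model [Evans 18]. Exact equivalence to a model without latent variables is studied in that setting in [Evans 23].

(iii) A matrix relating two sets of variables may have low rank. For linear models the rank is given by trek separation [Sullivant 10]. There are related constraints for latent variables with few states [Zjawin 21], and for nonlinear models under assumptions on sufficient statistics [Prashant 25] or conditional scores [Li 26].

The completeness result in (ii) leaves no room for (iii), because an unrestricted latent variable can do the work of any number of others. For latent variables with a fixed number of states one can compute the dimension of a particular model [Geiger 96]. But we know of no general graphical criterion for the situation in which unmeasured variables are quantities of the same kind as measured ones.

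### 1.3 Detection without a parametric model

In stating his thirteenth problem, Hilbert observed that some analytic functions of three variables cannot be composed from analytic functions of two [Hilbert 1902]. The reason is a count of coefficients, and Vitushkin extended the argument to finite smoothness [Vitushkin 54]. A causal model also composes a function from simpler ones. Its latent variables should therefore be detectable when a set of measured variables interacts, but no single causal mechanism has separate access to every member of the set. We will make this precise and prove that, for analytic models, it is the only evidence beyond (i) that a graph can guarantee.

## 2. The Claims

For acyclic models with positive analytic conditional densities on compact intervals, and for the priors defined in Section 3.2, we will establish the following.

1. There is one sound test that detects latent variables, from every faithful distribution, in every graph that violates either of two graphical conditions.
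2. If a graph satisfies both conditions, every sound test fails on a dense set of its faithful distributions.

We will also show that:

3. The same conditions determine whether a discrete model implies more polynomial constraints than a model without latent variables, provided the state spaces are large and have the relative sizes given in Section 9.
4. Deciding whether a graph violates the conditions is NP-hard.

The first two claims concern the large sample limit. We claim nothing about samples of realistic size.

## 3. Causal Structure and Detectability

### 3.1 Models

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices. The vertices in $O\subseteq V$ are *measured* and the rest are *latent*. The *family* $\mathrm{fam}(u)$ consists of $u$ and its parents.

Each variable takes values in $[-1,1]$. All integrals are with respect to uniform probability measure, and $E_u$ denotes integration over $x_u$. A *mechanism* for $u$ is a positive function $p_u$ of the variables in $\mathrm{fam}(u)$, analytic in a neighborhood of the closed cube, with $E_up_u=1$. The *model* $M(G)$ is the set of all densities
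$$P(x_O)=\int\prod_{u\in V}p_u\,dx_{V\setminus O}.$$
Such a $P$ is *faithful* if two measured variables are independent given a measured set exactly when that set d-separates them.

Let $\psi_j$ be the Legendre polynomials, normalized so that $|\psi_j|\le\psi_j(1)=1$. Write $f=\sum f_\alpha\psi_\alpha$ for the expansion in their products, and put $\|f\|_r=\sum|f_\alpha|r^{|\alpha|}$. We use two classical facts. A function is analytic exactly when $\|f\|_r<\infty$ for some $r>1$. Convergence in one of these norms is equivalent to uniform convergence on some complex neighborhood of the cube. For functions on the cube, "degree" means degree in each variable.

### 3.2 Natural priors and sound tests

In finite dimensions, a prior has a density exactly when small translations change it little in total variation. We use a quantitative form of this property.

Consider tuples $(p_u)$ of continuous functions on the families, with $E_up_u=1$, under the supremum norm. Let $\mathcal P_N$ be the space of tuples $(h_u)$ of polynomials of degree at most $N$ with $E_uh_u=0$. A probability measure $\Pi$ on tuples is *stable* if for some $B\ge1$
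$$|\Pi(\mathcal E+h)-\Pi(\mathcal E)|\le B^N\|h\|_\infty \tag{1}$$
for all Borel sets $\mathcal E$, all $N\ge 1$ and all $h\in\mathcal P_N$. A prior on mechanisms is *natural* if it is absolutely continuous with respect to a stable measure.

For example, start with any mechanisms and fix $\sigma>0$ and $0<s<1$. To each coefficient of $p_u$ with $\alpha_u\ge1$ add $\sigma s^{|\alpha|}\xi_{u,\alpha}$, where the $\xi$'s are independent, and are either all standard normal or all uniform on $[-1,1]$. A shift by $h\in\mathcal P_N$ moves polynomially many coefficients. Each moves by at most $(2N+1)^n\|h\|_\infty$ and has scale at least $\sigma s^{nN}$. So (1) holds, and conditioning on positivity gives a natural prior.

A *test* answers "yes" or "no" after each of a sequence of independent observations of $x_O$. It *settles on* an answer at $P$ if, almost surely, it gives that answer at all large sample sizes. It is *sound* if, for every DAG $D$ with vertex set $O$ and every natural prior for $D$, it settles on "no" at almost every $P$.

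### 3.3 The conditions

A nonempty set $A\subseteq O$ is *inseparable* if no two of its members are d-separated by a measured set that contains the rest of $A$. For pairs this is the condition in Principle I of [Spirtes 89]. For triples it contains the condition in their Principle II.

A set $W\subseteq V$ is *closed* if it contains the latent parents of all its members. A *module* is a nonempty closed set that is connected by those of its edges that leave latent vertices. Every closed set splits uniquely into modules with no such edges between them. The undirected graph $H(W)$ has vertex set $O\cup W$, and joins two vertices when both lie in $\mathrm{fam}(u)$ for some $u\in W$.

The set $A$ is *linked through* a module $W$ if

* every member of $W$ belongs to $A$ or has a child in $W$, and
* for some $u\in W$ there are $|A|$ vertex-disjoint paths in $H(W)$ from $A$ to $\mathrm{fam}(u)$.

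Paths of length zero are allowed. We say $A$ is *linked* if it is linked through some module.

> **Condition I:** The d-separations among the measured variables of $G$ are exactly those of some DAG $D$ on $O$.
>
> **Condition II:** Every inseparable set is linked.

**Theorem 1.** *Fix $O$, and consider analytic models and natural priors as defined above.*

*(a) There is a sound test that settles on "yes" at every faithful $P\in M(G)$, for every $G$ that violates Condition I or Condition II.*

*(b) If $G$ satisfies both conditions, then every sound test settles on "no" at a set of faithful distributions that is dense in $M(G)$ in total variation.*

## 4. Examples

**Common factors.** Let each of $k\ge 1$ latent variables be a parent of each of $m$ measured indicators, with arbitrary acyclic connections among the latent variables and no other edges. Condition I holds with $D$ complete, and every set is inseparable. No family has more than $k+1$ members. Any $k+1$ or fewer indicators are linked to the family of one of them, by joining each of the others to its own factor. So the factors are detectable exactly when $m\ge k+2$. One factor shows itself in three indicators, although a tetrad requires four.

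**Pairwise causes.** Give each pair of three measured variables its own latent parent. The measured variables have the same d-separations as three indicators of one factor. But now $x_2$ and $x_3$ reach $\mathrm{fam}(x_1)$ through different latent variables, and both conditions hold.

**Mediators.** The graph with edges $x_1\to\ell$, $x_2\to\ell$, $\ell\to y$ satisfies both conditions. In the graph with edges $x\to\ell$, $\ell\to y_1$, $\ell\to y_2$, the three measured variables are inseparable and no family has three members. The second mediator is detectable and the first is not.

**Verma's constraint.** Take $x_1\to x_2\to x_3\to x_4$ and $x_1\to x_3$, with a latent parent $\ell$ of $x_2$ and $x_4$. No two measured variables are d-separated by a measured set. The only admissible module for $\{x_1,x_4\}$ that contains $x_4$ is $\{\ell,x_4\}$, and $x_1$ lies in none of its families. Condition II fails.

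## 5. Connections Between the Graph and the Measured Distribution

We begin with a version of the familiar fact that faithfulness is typical [Meek 95, Boeken 24].

**Lemma 1.** *Under a natural prior, $P$ is faithful with probability one.*

*Proof.* d-separation always implies independence. Suppose $x,y$ are d-connected given $C$. Some binary model on the graph makes them dependent given $C$ [Boeken 24, Lemma 2 and its proof]. Spread the two values over the halves of $[-1,1]$, and approximate the resulting mechanisms by continuous ones. It follows that some Legendre coefficient $F$ of
$$P(x,y,C)P(C)-P(x,C)P(y,C)$$
is a continuous polynomial function of the tuple $p$ that does not vanish identically.

Let $\mathcal E_N$ be the set of zeros $p$ of $F$ such that $F$ does not vanish identically on $p+\mathcal P_N$. Since polynomials are dense, these sets cover the zeros of $F$. Each meets every coset of $\mathcal P_N$ in a Lebesgue null set. Averaging (1) over a ball of radius $\varepsilon$ in $\mathcal P_N$ gives $\Pi(\mathcal E_N)\le B^N\varepsilon$. Let $\varepsilon\to0$. ∎

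The next fact underlies the characteristic imset of [Studený 10].

**Lemma 2.** *In a DAG $D$ on $O$, a set $A$ is inseparable if and only if $v\in A\subseteq\mathrm{fam}_D(v)$ for some $v$. This $v$ is unique.*

*Proof.* If there is such a $v$, any two members of $A$ are adjacent or are both parents of $v$, so $A$ is inseparable. Uniqueness follows from acyclicity. If there is none, let $v$ be the last member of $A$ in a topological order, and take $x\in A\setminus\mathrm{fam}_D(v)$. The predecessors of $v$ other than $x$ d-separate $v$ from $x$. ∎

Fix a topological order of $G$, and let $v$ be the last member of $A$. An *$A$-module* is a module containing $v$ in which every member belongs to $A$ or has a child in the module. Starting from $W=V$, apply the following steps until neither changes $W$:

1. Delete a member of $W\setminus A$ that has no child in $W$.
2. Replace $W$ by the module of its splitting that contains $v$.

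Both steps preserve closedness, and neither removes a member of any $A$-module. The result, $W(A)$, is therefore the largest $A$-module.

**Lemma 3.** *(a) If $A$ is linked, it is linked through $W(A)$. (b) If Condition II holds, every inseparable $A$ is linked through $W(A)$ by paths whose only measured vertices are their starting points.*

*Proof.* (a) Suppose $A$ is linked through $W$. Then $v$ lies in a family of $W$. Every member of $W$ is in $A$ or is an ancestor of a member of $A$, so $v$ has no child in $W$. Hence $v\in W$, and $W\subseteq W(A)$.

(b) Put $W=W(A)$, and let $\bar A$ be the set of measured vertices in its families. By (a), $A\subseteq\bar A$. Also $v$ is the last member of $\bar A$, so $W$ is an $\bar A$-module. Every member of $\bar A\setminus A$ has a child in $W$, so $W(\bar A)$ is an $A$-module. Thus $W(\bar A)=W$.

We show that $\bar A$ is inseparable. If $W$ has no latent member, then $\bar A=\mathrm{fam}(v)$. Otherwise every family of $W$ contains a latent vertex, and the latent members of $W$ induce a connected subgraph of $H(W)$. In either case any $x,y\in\bar A$ are joined in $H(W)$ by a path with no measured interior vertex. A set $C$ d-separates $x$ and $y$ exactly when it separates them in the moral graph of the smallest ancestral set containing $\{x,y\}\cup C$ [Lauritzen 90]. If $C$ contains the rest of $\bar A$, that moral graph contains our path. So no such measured $C$ d-separates $x$ and $y$.

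By Condition II and (a), $\bar A$ is linked through $W$. Each measured vertex in a family of $W$ starts one of the disjoint paths, and so lies on no other. Keep the paths that start in $A$. ∎

For closed $W$ define
$$Q_W(x_O)=\int\prod_{u\in W}p_u\,dx_{W\setminus O}.$$
Let $\pi_A=\prod_{u\in A}(1-E_u)\prod_{u\in O\setminus A}E_u$. This operator keeps the Legendre terms that involve exactly the variables in $A$. Part (a) of the next lemma is the method of [Tian 02].

**Lemma 4.** *There is a map $\Phi_A$ on positive continuous functions, composed of partial integrations, products and quotients, such that:*

*(a) $\Phi_A(P)=Q_{W(A)}$ for all mechanisms on $G$;*

*(b) $\Phi_A(1+h)=1+h$ whenever $h=\pi_Ah$ and $1+h>0$;*

*(c) the derivative of $T_A:=\pi_A\Phi_A$ at the constant function $1$ is $\pi_A$.*

*For fixed $O$, only finitely many such maps arise as $G$ varies.*

*Proof.* We have $Q_V=P$. Follow the steps that produce $W(A)$. A step that removes no measured vertex leaves $Q_W$ unchanged, and we omit it. Deleting a childless measured vertex $u$ replaces $Q_W$ by $E_uQ_W$.

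For step 2, list the measured members of $W$ in order as $u_1,\dots,u_j$, and put $Q^{(i)}=E_{u_{i+1}}\cdots E_{u_j}Q_W$. Then $Q^{(i)}=Q_{W_i}$, where $W_i$ is the part of $W$ up to $u_i$ and $W_0=\emptyset$. This function has one factor for each module of $W$. Passing from $i-1$ to $i$ changes only the factor of the module containing $u_i$. So for a module $W'$ of $W$,
$$Q_{W'}=\prod_{u_i\in W'}Q^{(i)}/Q^{(i-1)}.$$
Composing these formulas defines $\Phi_A$. It proves (a) and the final assertion.

For (b), integrating over a variable outside $A$ leaves $1+h$ unchanged. In step 2, $Q^{(i)}$ equals $1$ before $v$ is reached, and equals $1+h$ from then on. For (c), the derivative of each formula at $1$ is a linear combination of products of the $E_u$. It therefore acts as a scalar on the range of each $\pi_{A'}$. For $A'=A$ the scalar is $1$, by the calculation just made. ∎

Each $\Phi_A$ extends holomorphically, with uniform bounds and Lipschitz constants, to a uniform complex neighborhood of the functions with values in a given compact subinterval of $(0,\infty)$. This follows by induction on its formula.

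## 6. Inferring Latent Variables from an Unlinked Set

### 6.1 The constraint

Suppose $A$ is not linked. Singletons are linked, so $a=|A|\ge2$. For an integer $N$ put
$$k=N^a,\qquad K=\lceil N^{1+1/a}\rceil,\qquad \delta_N=\exp(-N\log^2N).$$
Let $c_N(f)\in\mathbb R^k$ list the numbers $2kf_\alpha$, where $\alpha\in\{1,\dots,N\}^A$ is extended by zeros outside $A$. Put $y_N(P)=c_N(\Phi_A(P))$. Distances in $\mathbb R^k$ are in the maximum norm.

Let $Z_N$ be the set of vectors $c_N(Q_{W(A)})$ obtained as the $p_u$ range over all real polynomials of degree at most $K$ on their families. Truncating analytic mechanisms at degree $K$ changes them by $O(e^{-cK})$ for some $c>0$. By Lemma 4(a),
$$\operatorname{dist}(y_N(P),Z_N)=o(\delta_N)\quad\text{for every }P\in M(G). \tag{2}$$
This is the constraint that takes the place of a vanishing tetrad difference. To show that it is restrictive we use an auxiliary polynomial vanishing to high order, a device familiar from Diophantine approximation.

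**Lemma 5.** *Suppose $n\le\sqrt{\log N}$ and $N$ is sufficiently large in terms of $|O|$. There is a nonzero polynomial $F$ on $\mathbb R^k$, of degree at most one in each coordinate, whose derivatives of order at most $k/4$ all vanish on $Z_N$.*

*Proof.* Put $W=W(A)$. The set $Z_N$ is the image of a polynomial map of total degree at most $n$. We first bound the rank of its Jacobian.

Fix $u\in W$. By Menger's theorem, some set $S$ of at most $a-1$ vertices meets every path from $\mathrm{fam}(u)$ to $A$ in $H(W)$. Let $X$ be the set of vertices reachable from $\mathrm{fam}(u)\setminus S$ without entering $S$. Then $X$ misses $A$, and each family of $W$ either lies in $X\cup S$ or misses $X$.

Multiply the $p_w$ whose families lie in $X\cup S$, and integrate over $x_X$. The result is a polynomial in $x_S$ of degree at most $nK$. The vector $c_N(Q_W)$ depends on $p_u$ only through this polynomial. Summing over $u$, the Jacobian has rank at most
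$$\nu=n(nK+1)^{a-1}\le N^{a-1/a}(\log N)^{O(1)}.$$

Apply the constant rank theorem at a point of maximal rank. It gives an affine subspace of parameters, of dimension at most $\nu$, whose image contains the image of a nonempty open set of parameters. A polynomial that vanishes on the image of this subspace therefore vanishes on all of $Z_N$.

Making one derivative of $F$ vanish thus imposes at most $(nk+1)^\nu=2^{o(k)}$ linear conditions. The number of relevant derivatives is $\sum_{j\le k/4}\binom kj\le2^{7k/8}$. Since $F$ has $2^k$ coefficients, there is a nonzero solution. ∎

Scale $F$ so that the maximum of $|F|$ on $[-1,1]^k$ is $1$, attained at $y^*$. Each partial derivative is half the difference of two values, so all derivatives are bounded by $1$ on the cube. In particular, so are all coefficients. Taylor's formula gives
$$|F(y)|\ge 2-(1+1/4k)^k\ge\tfrac12\quad\text{if }|y-y^*|\le 1/4k, \tag{3}$$
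$$|F(y)|\le(1+|y|)^k\quad\text{for complex }y, \tag{4}$$
$$|F(y)|\le2^k(2+|y|)^k\delta^{k/4}\quad\text{if }\operatorname{dist}(y,Z_N)\le\delta<1. \tag{5}$$

### 6.2 The constraint is almost never accidental

We need a standard estimate for analytic functions. Let $U$ be a bounded convex complex neighborhood of $[0,1]$. Suppose $g$ is holomorphic on $U$, with $|g|\le e^\Lambda$, $\Lambda\ge1$ and $|g(1)|\ge1/2$. Then for $0<\rho<1/2$,
$$\operatorname{meas}\{t\in[0,1]:|g(t)|<\rho^{C\Lambda}\}\le C\Lambda\rho, \tag{6}$$
where $C$ depends only on $U$. To see this, map $U$ conformally onto the unit disc, sending $1$ to the center. By Jensen's formula there are $O(\Lambda)$ zeros $t_i$ in a smaller disc containing the image of $[0,1]$ in its interior. Divide by their Blaschke factors and apply Harnack's inequality. This gives $|g(t)|\ge e^{-O(\Lambda)}\prod|t-t_i|$ on $[0,1]$, and (6) follows on discarding the points within $\rho$ of a zero.

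**Lemma 6.** *Let $D$ be a DAG on $O$ with a natural prior. For almost every $P$, the following holds for all large $N$. For every $G$ with at most $\sqrt{\log N}$ vertices, and every $A$ that is inseparable in $D$ and not linked in $G$,*
$$\operatorname{dist}(y_N(P),Z_N)>\delta_N.$$

*Proof.* Let $\Pi$ be a stable measure dominating the prior. We identify a tuple for $D$ with the product of its entries when applying $y_N$.

For an integer $b\ge 1$, let $\mathcal K_b$ consist of the tuples that have values in $[1/b,b]$ and lie within $be^{-j/b}$ of their degree $j$ Legendre truncations for every $j\ge1$. These sets cover all mechanisms. Fix $b,G,A,N$, and let $\mathcal E$ be the part of $\mathcal K_b$ on which the distance is at most $\delta_N$. We will show that, for large $N$,
$$\Pi(\mathcal E)\le N^{O(1)}2^{-N}, \tag{7}$$
with all constants depending only on $O$, $b$ and $B$. There are only $N^{O(1)}$ pairs $(G,A)$ at stage $N$, so the Borel–Cantelli lemma will finish the proof.

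Put $\tau=(2B)^{-N}$. Choose $h\in\mathcal P_N$ with independent Legendre coefficients uniform on $[-\tau,\tau]$. By (1) and Fubini's theorem, it suffices to prove, for each fixed tuple $p$, that
$$\Pr(p+h\in\mathcal E)\le N^{O(1)}\tau. \tag{8}$$
We may suppose this probability is positive. Then $p$ is within $N^{O(1)}\tau$ of $\mathcal K_b$, and its remainder $e$ after truncation at degree $N$ has norm at most $be^{-N/b}$.

Let $f=\sum_\alpha y^*_\alpha\psi_\alpha/2k$. Then $f=\pi_Af$ and $|f|\le1/2$. By Lemma 2 there is a tuple $p^*$ of mechanisms for $D$ with one entry $1+f$ and all other entries $1$. By Lemma 4(b), $y_N(p^*)=y^*$. Choose $h^*\in\mathcal P_N$ with $p+h^*=p^*+e$, and define
$$h_t=(1-t)h+th^*,\qquad g(t)=F\big(y_N(p+h_t)\big).$$

For large $N$, both ends of this segment of tuples have values in $[1/4b,2b]$. So $g$ is holomorphic on a fixed neighborhood of $[0,1]$, on which $|y_N|=O(k^2)$. By (4) we may take $\Lambda=O(k\log N)$. The remainder $e$ changes $y_N$ by $O(k^2e^{-N/b})$, so (3) gives $|g(1)|\ge1/2$.

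Now choose $t$ uniformly in $[0,\tau^2]$, and apply (6) with $\rho=\tau^3$. Except with probability $N^{O(1)}\tau$,
$$|g(t)|\ge\exp(-O(kN\log N)).$$
If $p+h_t$ belonged to $\mathcal E$, then (5) would give
$$|g(t)|\le\exp\big(-\tfrac14kN\log^2N+O(k\log N)\big).$$
These bounds are incompatible for large $N$. Hence $\Pr(p+h_t\in\mathcal E)\le N^{O(1)}\tau$.

Finally, the coefficients of $h^*$ have size $N^{O(1)}$. Given $t$, the coefficients of $h_t$ are independent, and each is uniform on an interval whose ends are within $N^{O(1)}\tau^2$ of $\pm\tau$. The laws of $h_t$ and $h$ therefore differ by $N^{O(1)}\tau$ in total variation. This proves (8), and with it (7). ∎

## 7. Asymptotic Reliability of the Test

*Proof of Theorem 1(a).* Given $m$ observations, estimate the Legendre coefficients of $P$ up to degree $\lceil\log^2m\rceil$ by sample means. Call the resulting polynomial $\hat P$. Geometric decay of the coefficients bounds the bias, and Hoeffding's inequality with the Borel–Cantelli lemma bounds the sampling error. Together they give $\|\hat P-P\|_\infty=O(m^{-1/3})$ almost surely.

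Let $N$ be the largest integer with $\delta_N\ge m^{-1/4}$. If $\hat P$ is not positive, answer "no." Otherwise proceed as follows.

1. Declare $x,y$ independent given $C$ when
$$\|\hat P(x,y,C)\hat P(C)-\hat P(x,C)\hat P(y,C)\|_\infty\le m^{-1/4}.$$
2. If the declared independencies are not those of a DAG on $O$, answer "yes."
3. Otherwise consider each $G$ with at most $\sqrt{\log N}$ vertices whose measured d-separations are the declared ones, and each of its inseparable, unlinked sets $A$. Answer "yes" if $\operatorname{dist}(y_N(\hat P),Z_N)<\delta_N/2$ for one of these pairs. Answer "no" if there is none.

Step 1 is eventually correct almost surely. Since $k$ is at most a power of $\log m$, and only finitely many maps $\Phi_A$ occur,
$$|y_N(\hat P)-y_N(P)|=O(k^2m^{-1/3})=o(\delta_N)$$
uniformly over the pairs in step 3.

Suppose $P$ is drawn from a natural prior for a DAG $D$ on $O$. By Lemma 1, step 2 eventually does not apply, and every $A$ considered in step 3 is inseparable in $D$. By Lemma 6 the test settles on "no."

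Suppose instead that $P\in M(G)$ is faithful. If Condition I fails, step 2 eventually answers "yes." If only Condition II fails, then $G$ is eventually considered in step 3, and (2) makes the answer "yes." ∎

## 8. Statistical Equivalence to a Model Without Latent Variables

Under Condition I, every member of $M(G)$ is Markov to $D$ and has positive analytic conditional densities. So $M(G)\subseteq M(D)$. Call $P\in M(G)$ *interior* if, for each $r>1$, every member of $M(D)$ whose mechanisms differ sufficiently little in $\|\cdot\|_r$ from the $D$-mechanisms of $P$ belongs to $M(G)$.

**Theorem 2.** *Suppose $G$ satisfies Condition I with the DAG $D$. If Condition II fails, $M(G)$ has probability zero under every natural prior for $D$. If Condition II holds, the interior points are dense in $M(G)$ in total variation.*

The first assertion follows from (2) and Lemma 6. For the second, assume both conditions, and let $\mathcal A$ be the collection of inseparable sets. The idea of producing interactions by perturbing mechanisms comes from [Evans 18], and formula (9) below resembles the parameterization of [Evans 19]. Here we must produce all the interactions exactly and simultaneously, with each latent variable restricted to one analytic coordinate.

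### 8.1 Producing one interaction

Write $e_j(x)=\exp(i\pi jx)$.

**Lemma 7.** *Let $A\in\mathcal A$, $W=W(A)$ and $r>1$. Let $\varphi=\pi_A\varphi$ be real, with $\|\varphi\|_r<\infty$. There are complex-valued analytic functions $g_u$ on the families of $W$, of period $2$ in each latent argument, such that*
$$\int\prod_{u\in W}g_u\,dx_{W\setminus O}=\varphi/2,\qquad E_ug_u=0\ \text{ for measured }u,$$
*and $|g_u|\le C\|\varphi\|_r^{1/|W|}$, where $C$ depends only on $G$ and $r$.*

*Proof.* Take the paths of Lemma 3(b). Let the path from $x\in A$ have length $\lambda_x$ and end at $z_x\in\mathrm{fam}(u^*)$. Choose $s<1$ with $s^{-n}<r$. Let $\beta_j(x_z)$ mean $\psi_j(x_z)$ if $z$ is measured, and $e_j(x_z)$ if $z$ is latent. Assign to $u^*$ the factor
$$\frac12\sum_\alpha\varphi_\alpha\prod_{x\in A}s^{-\lambda_x\alpha_x}\beta_{\alpha_x}(x_{z_x}).$$
For each step from $z$ to $z'$ along a path, the vertex $z'$ is latent. Assign the factor
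$$\sum_{j\ge1}s^j\beta_j(x_z)e_{-j}(x_{z'})$$
to a member of $W$ whose family contains $z$ and $z'$. Let $g_u$ be the product of the factors assigned to $u$.

All these series have geometrically decreasing coefficients, and the first is bounded by $\|\varphi\|_r$. Integrating along a path carries the index $\alpha_x$ from $z_x$ back to $x$, and multiplies by $s^{\lambda_x\alpha_x}$. The integral of the product is therefore $\varphi/2$.

Each member of $A$ occurs in exactly one factor, which has mean zero in that variable. No other measured variable occurs. So for measured $u\in W$, either $E_ug_u=0$ already, or no factor assigned to $u$ involves $x_u$. In the second case $u$ has a child $w$ in $W$. This holds by definition if $u\notin A$, and if $u\in A$ it holds because the factor involving $x_u$ was assigned to a child. Multiply $g_u$ by $e_1(x_u)$ and $g_w$ by $e_{-1}(x_u)$. The product is unchanged, and now $E_ug_u=0$.

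Finally, rescale the $g_u$ by constants with product one to obtain the bound. If $\varphi=0$, take every $g_u=0$. ∎

### 8.2 Producing all interactions at once

Call mechanisms $q=(q_u)$ *simple* if they are trigonometric polynomials in the latent arguments. Taking Fejér means in those arguments preserves positivity and normalization. The means converge boundedly almost everywhere, so the distributions $P_q$ of simple mechanisms are dense in $M(G)$.

For a family $\varphi=(\varphi_A)_{A\in\mathcal A}$ of real functions with $\varphi_A=\pi_A\varphi_A$, and a closed set $W$, define
$$R_W(q,\varphi)=\sum_{\mathcal B}\ \prod_{A\in\mathcal B}\varphi_A\int\prod_{u\in W\setminus\bigcup_{A\in\mathcal B}W(A)}q_u\,dx_{W\setminus O}. \tag{9}$$
The sum is over the subsets $\mathcal B\subseteq\mathcal A$, including the empty one, whose modules $W(A)$ are pairwise disjoint and contained in $W$.

**Lemma 8.** *Let $q$ be simple and $r>1$. If the $\|\varphi_A\|_r$ are sufficiently small in terms of $G$, $r$ and the minimum value of $q$, there are mechanisms for $G$ with $Q_W=R_W(q,\varphi)$ for every closed $W$.*

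*Proof.* Let $J$ bound the latent frequencies of $q$, and take functions $g_{A,u}$ from Lemma 7. To each $A\in\mathcal A$ and each edge $\ell\to u$ of $W(A)$ with $\ell$ latent, assign a different number $t_{A,\ell,u}$ of the form $(nJ+1)3^i$. Choose an integer $L>nJ+2\sum t_{A,\ell,u}$.

Form $\tilde g_{A,u}$ from $g_{A,u}$ in two stages. First replace each latent argument $x_\ell$ by $Lx_\ell$. Then, for each of the edges just listed, multiply the function belonging to $u$ by $e_t(x_\ell)$ and the function belonging to $\ell$ by $e_{-t}(x_\ell)$, where $t=t_{A,\ell,u}$. Put
$$p_u=q_u+\sum_{A:\,u\in W(A)}2\operatorname{Re}\tilde g_{A,u}.$$
A latent $\ell\in W(A)$ has a child in $W(A)$, so every frequency of $\tilde g_{A,\ell}$ in $x_\ell$ is nonzero modulo $L$. Together with Lemma 7, this gives $E_up_u=1$ for all $u$. The $p_u$ are analytic, and they are positive when $\varphi$ is small.

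Expand $\prod_{u\in W}p_u$. In a given term, put $\epsilon_{A,u}=1$ if $u$ contributes $\tilde g_{A,u}$, and $\epsilon_{A,u}=-1$ if it contributes the conjugate. Put $\epsilon_{A,u}=0$ in all other cases, including $u\notin W$. At a latent $\ell\in W$, each frequency of the term is a sum of three parts:

* a contribution from the $q_u$, of absolute value at most $nJ$;
* the number $\sum_{A,u}(\epsilon_{A,u}-\epsilon_{A,\ell})t_{A,\ell,u}$;
* a multiple of $L$, from the $g_{A,u}$.

By the choice of the $t$'s and of $L$, the total is zero only if all three parts are zero. The integral of the term therefore equals the product of the integrals of its three parts.

A sum $\sum c_i3^i$ with integers $|c_i|\le2$ vanishes only if every $c_i$ does. So a surviving term has $\epsilon_{A,u}=\epsilon_{A,\ell}$ on every listed edge with $\ell\in W$. If $\ell\notin W$, then $u\notin W$ because $W$ is closed, and both signs are zero. Since $W(A)$ is a module, $\epsilon_{A,u}$ is constant on it.

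The sets $A$ with nonzero sign thus have modules contained in $W$. These modules are disjoint, because each $u$ contributes one summand. Being closed, they involve disjoint sets of latent variables. Each such $A$ contributes $\varphi_A/2$ for either of its two signs, and summing gives (9). ∎

### 8.3 Matching a given distribution

*Proof of Theorem 2, second assertion.* Fix simple mechanisms $q$. We show that $P_q$ is interior. Given $P^*\in M(D)$, consider the equations
$$\pi_AR_{W(A)}(q,\varphi)=T_A(P^*),\qquad A\in\mathcal A. \tag{10}$$
By (9), the left side is $\varphi_A$ plus an expression involving only $q$ and those $\varphi_{A'}$ with $W(A')\subsetneq W(A)$. The system is triangular. It has a unique solution $\varphi(q,P^*)$, given by a finite formula, and $\varphi(q,P_q)=0$ by Lemma 4(a). We claim that always
$$R_V\big(q,\varphi(q,P^*)\big)=P^*. \tag{11}$$

Consider the map that sends continuous tuples for $D$ to $(T_A)_{A\in\mathcal A}$. By Lemma 4(c), its derivative at the constant tuple sends $(h_v)$ to $(\pi_A\sum_vh_v)_{A\in\mathcal A}$. By Lemma 2, this is an isomorphism onto the product of the ranges of the $\pi_A$, $A\in\mathcal A$. By the inverse function theorem in Banach spaces, the map is injective near the constant tuple.

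Now replace every mechanism $f$ of $q$, and every $D$-mechanism $f$ of $P^*$, by $1+t(f-1)$. As $t\to0$, the solution of (10) tends to zero uniformly on a complex neighborhood of the cube. For small $t$, Lemma 8 therefore shows that the left side of (11) is a member $P'$ of $M(G)\subseteq M(D)$. By Lemma 4(a) and (10), $T_A(P')=T_A(P^*)$ for all $A\in\mathcal A$. Both densities tend uniformly to $1$, so local injectivity gives $P'=P^*$ for small $t$. At each point of the cube, both sides of (11) are analytic in $t\in[0,1]$. Hence (11) holds at $t=1$.

Finally, let the mechanisms of $P^*$ approach the $D$-mechanisms of $P_q$ in $\|\cdot\|_r$. Then $\varphi(q,P^*)\to0$ uniformly on a sufficiently thin complex neighborhood of the cube, and so in $\|\cdot\|_{r'}$ for some $r'>1$. By Lemma 8 and (11), $P^*\in M(G)$ once it is close enough. ∎

*Proof of Theorem 1(b).* Center the uniform prior of Section 3.2 at the $D$-mechanisms of an interior point, taking $s<1/r$ and $\sigma$ small. This is a natural prior for $D$, concentrated on members of $M(G)$ as near to that point as we please. Almost all of them are faithful, by Lemma 1 and Condition I. A sound test settles on "no" at almost all of them. Since interior points are dense, the result follows. ∎

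We have not claimed that $M(G)=M(D)$. Inequality constraints may still allow data to refute $G$.

## 9. Discrete Variables and the Cost of the Decision

### 9.1 Polynomial constraints

The conditions also have a meaning that involves neither analyticity nor priors.

**Theorem 3.** *Suppose $G$ satisfies Condition I with the DAG $D$. Let each measured variable have $N\ge2$ values, and let all conditional probabilities be positive.*

*(a) If Condition II holds, there is a $\kappa$, depending only on $G$, with the following property. Whenever each latent variable has at least $\kappa N$ values, $G$ and $D$ imply the same polynomial equations in the measured probabilities.*

*(b) If Condition II fails, fix any $\kappa\ge1$. For all sufficiently large $N$, if each latent variable has at most $\kappa N$ values, then $G$ implies a polynomial equation that $D$ does not.*

*Proof.* Read integrals as averages. Lemmas 2–4 are unchanged.

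(a) Take $q=1$ and $J=0$, and let each latent variable range over $\mathbb Z_N\times\mathbb Z_L$. In Lemma 7 use the characters of $\mathbb Z_N$ for both $\psi_j$ and $e_j$, with $1\le j<N$ and $s=1$. In Lemma 8 evaluate the $g_{A,u}$ on the first coordinate, and read $e_t$ as a character of the second. The proof of (9) is unchanged. Equations (10) and local injectivity then show that the model of $G$ contains a neighborhood of the uniform distribution in the model of $D$. A polynomial vanishing there vanishes on the whole model of $D$, which contains that of $G$. Take $\kappa=L$. Larger latent state spaces are obtained by splitting a value.

(b) Let $A$ be inseparable and unlinked, with $|A|=a$. The rank bound in Lemma 5 shows that the image of the model of $G$ under $T_A$ has dimension at most $n(\kappa N)^{a-1}$. For large $N$ this is less than $(N-1)^a$, the dimension of the range of $\pi_A$. So some nonzero polynomial on that range vanishes on the image. By Lemmas 2 and 4(b), the image of the model of $D$ contains an open subset of the range. Since $T_A$ is rational, clearing denominators gives the equation. ∎

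### 9.2 Deciding the conditions

Given $D$, Lemma 2 lists the inseparable sets. There are $\sum_v2^{d_v}$ of them, where $d_v$ is the number of parents of $v$ in $D$. Each can be checked with at most $n$ maximum flow computations in $H(W(A))$. Condition II is therefore easy to check when $D$ is sparse.

**Theorem 4.** *Deciding whether Condition II fails is NP-hard, even among graphs that satisfy Condition I with $D$ complete.*

*Proof.* It is NP-complete to decide, given a bipartite graph and an integer $z\ge1$, whether the graph contains $K_{z+1,z+1}$ [Garey 79, problem GT24]. Take its vertices as the measured variables. Introduce $z$ latent parents common to all of them. For each nonadjacent pair, including pairs on the same side, introduce $|O|$ further latent parents of that pair alone. Every set $A$ is inseparable, and $W(A)$ consists of $A$ and its parents.

If the nonadjacent pairs connect $A$, choose any $u\in A$. Join each other member to $u$ by a chain of such pairs, and use a fresh latent variable for each pair in each chain. This links $A$ to $\mathrm{fam}(u)$.

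Otherwise $A$ spans a complete bipartite subgraph. If its smaller side has at most $z$ members, choose $u$ on the other side. Join the smaller side to $\mathrm{fam}(u)$ through the common parents, and the remaining vertices through pairwise parents. If both sides have more than $z$ members, then for any $u\in A$ the $z$ common parents meet every path from the opposite side to $\mathrm{fam}(u)$. The latent families are singletons, so $A$ is not linked.

Thus Condition II fails exactly when the bipartite graph contains $K_{z+1,z+1}$. ∎

## 10. Conclusion

For positive analytic models, the question of which latent structures must reveal themselves has a graphical answer. Either the measured independencies fit no acyclic graph, or some inseparable set of measured variables cannot be linked to a single mechanism. When neither happens, a model without latent variables has natural priors concentrated on distributions that the latent structure also produces.

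Three limits should be kept in view. Our test converges, but we have no useful bound on how fast, and it is not computationally practical. Its soundness is relative to natural priors, so an investigator who gives positive probability to special functional forms may explain the same constraints without latent variables. And we have compared a latent variable model only with models that have none. We have not characterized the equivalence of two models that both have detectable latent variables.
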